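# The Complexity of Choosing a Price Ladder under the Finite-Mixture Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing under the finite-mixture logit (FML) model can now be solved at scale once every product is given a finite ladder of admissible prices. We ask how hard it is to produce ladders that contain a $(1-\varepsilon)$-optimal solution of the continuous problem. When all segments share their price sensitivities, a classical discounting argument shows that $O(\varepsilon^{-2})$ equally spaced levels suffice. We show that heterogeneous sensitivities change the answer. Let prices range over $[1,H]$. (i) If sensitivities within a segment differ by a factor of at most $\kappa>1$, the best ladders fixed in advance need $\exp\big((1+o(1))\ln\kappa\ln H/(2\varepsilon)\big)$ levels. Unless P = NP, no algorithm that reads the data can find suitable ladders in time polynomial in the input size and $1/\varepsilon$, even if it refines them adaptively with a free solver for the discrete problem. (ii) If sensitivities are unrestricted, fixed ladders of any size fail. We give a refinement rule that succeeds with $(mn/\varepsilon)^{O(1/\varepsilon)}$ levels for $n$ products, $m$ segments, and fixed $H$. Unless FPT = W[1], the exponent in the running time of any such rule must grow as $\varepsilon$ decreases.

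**Keywords:** price discretization, mixed logit, heterogeneous price sensitivity, approximation schemes, computational complexity

## 1. Introduction

The FML model describes a market as a collection of customer segments, each of which chooses according to its own multinomial logit model. In its general form, price sensitivity depends on both the segment and the product. Zhu, He, and Tawarmalani (2026) give a formulation and a decomposition algorithm that solve large instances of this model to global optimality when each price is drawn from a finite ladder. They suggest reaching continuous prices through repeated refinement of the ladders, and do not analyze that step.

This paper studies that step. Given a market and a tolerance $\varepsilon$, we want a short list of prices for each product such that some combination of listed prices earns a fraction $1-\varepsilon$ of the continuous optimum. We do not have to identify the combination, which is the task of the discrete solver.

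Producing the lists might seem to be the easy part, and in the standard quasilinear model it is. A rounding error can push a customer toward a cheaper product, but the seller can prevent this by discounting expensive products slightly more than cheap ones. The required discounts add up along the product line. If a customer reacts more strongly to the price of the cheaper product, however, the required discounts multiply. We determine the exact cost of this effect for fixed ladders, and show that it makes the selection of ladders a hard problem in its own right.

### 1.1 Literature Review

Hanson and Martin (1996) observed that logit profit need not be concave in prices, and Li et al. (2019) showed that passing to market shares does not restore concavity for mixtures. For continuous prices, van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation schemes whose running times are exponential in the number of segments. Both require sensitivities that do not depend on the segment. Marandi and Lurkin (2023) drop this requirement and use spatial branch-and-bound. The closest work is that of Zhu et al. (2026), whose model we adopt. Their guarantees are relative to the best price vector on the given ladders.

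Price discretization has been studied in depth for quasilinear buyers. Hartline and Koltun (2005) use price grids to approximate multi-product pricing. The technique of discounting before rounding is attributed to Nisan (see Balcan et al. 2005, Chawla et al. 2007), and is extended by Cai and Daskalakis (2011) and Madarász and Prat (2017). Dughmi et al. (2014) group prices into classes and give larger discounts to higher classes. In this literature, the loss is a power of the rounding error. Proposition 1 below is a direct application of Nisan's argument, and the rounding behind Theorem 1 adapts the use of classes. Our matching lower bound uses an envelope argument in the style of Myerson (1981). The analysis of our refinement rule raises prices until an indifference condition binds, a familiar step in product-line pricing (Dobson and Kalish 1988).

Finding near-optimal prices for unit-demand buyers is APX-hard (Guruswami et al. 2005). This says nothing about ladders, because it holds for quasilinear buyers, for whom good ladders are known in advance. We are not aware of published hardness results for selecting the ladders themselves.

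### 1.2 Contributions

Consider $n$ products, $m$ segments, and prices in $[1,H]$, and write $|I|$ for the encoding length of a market. Our contributions are the following.

1. We find the asymptotically exact worst-case loss of fixed ladders when sensitivities within a segment differ by a factor of at most $\kappa>1$. With $d$ levels per unit of price, it is $(1+o(1))\ln\kappa\ln H/(2\ln d)$. If the price range is not bounded in advance, the guaranteed share of profit tends to $(\kappa-1)/(\kappa\ln\kappa)$ as $d$ grows, and not to one.
2. We give a refinement rule that reduces continuous FML pricing to discrete FML pricing in polynomial time for each fixed $\varepsilon$ and $H$. It needs no assumption on intercepts or sensitivities.
3. We prove that, under standard complexity assumptions, neither construction can be improved to the next stronger type of approximation scheme. For bounded $\kappa$, this holds on markets whose discrete pricing problem is easy for all ladders.

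Table 1 summarizes these results.

**Table 1.** Ladders that lose at most a fraction $\varepsilon$ of the continuous optimum, for $H=2$.

| Sensitivities | Levels that suffice | What is ruled out |
|---|---|---|
| Ratio at most $\kappa$, common to all segments | $O(\kappa/\varepsilon^2)$, fixed (known technique) | |
| Ratio at most $\kappa$ within each segment | $2^{(1+o(1))\ln\kappa/(2\varepsilon)}$, fixed | A smaller constant in the exponent for fixed ladders; time $\mathrm{poly}(\lvert I\rvert,1/\varepsilon)$, unless P = NP |
| Unrestricted | $(mn/\varepsilon)^{O(1/\varepsilon)}$, computed from the data | Fixed ladders of any size; time $f(\varepsilon)\,\mathrm{poly}(\lvert I\rvert)$, unless FPT = W[1] |

## 2. Ladder Selection under FML

A *market* has products $N=\{1,\dots,n\}$, an outside option $0$, and segments $M=\{1,\dots,m\}$ with shares $\omega_c$. At price $x_i>0$, a customer in segment $c$ obtains utility $V_{ci}(x_i)+\epsilon_{ci}$ from product $i$. Here $V_{ci}(x_i)=a_{ci}-b_{ci}x_i$ with $b_{ci}>0$, the errors are independent standard Gumbel variables, and $V_{c0}\equiv0$. The purchase probabilities, segment profits, and total profit are
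$$
\pi_{ci}(x)=\frac{e^{V_{ci}(x_i)}}{1+\sum_{j\in N}e^{V_{cj}(x_j)}},\qquad R_c(x)=\sum_{i\in N}x_i\pi_{ci}(x),\qquad \Pi(x)=\sum_{c\in M}\omega_cR_c(x).
$$
Product costs are covered by reading $x_i$ as a margin and adjusting the intercepts.

Fix $H>1$ and let $\Pi^*=\max_{x\in[1,H]^n}\Pi(x)$. A *ladder* is a nonempty finite set of positive prices. For ladders $\mathcal P=(P_1,\dots,P_n)$, let
$$
\Pi^*(\mathcal P)=\max\{\Pi(x)\mid x_i\in P_i\text{ for }i\in N\}.
$$
This is the problem solved by Zhu et al. (2026), without side constraints. We call $\mathcal P$ *$\varepsilon$-accurate* if $\Pi^*(\mathcal P)\ge(1-\varepsilon)\Pi^*$. The *ladder selection problem* is to list $\varepsilon$-accurate ladders, given a market and $\varepsilon$. In computational statements, all data are rational and encoded in binary.

A market has *dispersion at most $\kappa$* if $b_{ci}\le\kappa b_{cj}$ for all $c\in M$ and $i,j\in N$. For a positive integer $d$, let $\mathcal U_d$ give every product the equally spaced ladder of positive multiples of $1/d$ up to $H$. The next result is our benchmark.

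**Proposition 1.** *If a market has dispersion at most $\kappa$ and $b_{ci}$ does not depend on $c$, then $\Pi^*(\mathcal U_d)\ge(1-3\sqrt{\kappa/d})\,\Pi^*$.*

The following example shows what changes when sensitivities depend on the segment.

**Example 1.** Ignore the random errors, and let three products have reservation prices $(t_1,t_2,t_3)=(1.005,2.005,3.005)$. Segment $c$ obtains utility $t_c-x_c$ from product $c$ and breaks ties in its favor. For $c\ge2$, it also considers product $c-1$, with utility $10(t_{c-1}-x_{c-1})$. At $x=t$, each segment buys its own product at the reservation price.

Now require prices to be whole cents. Selling product 1 takes a discount of at least $0.005$. Keeping segment 2 on product 2 then takes a discount of at least $0.055$, and keeping segment 3 on product 3 takes at least $0.555$. Without the factor 10, half a cent on each product would be enough. ∎

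In this example, the seller could stop the growth of the discounts by giving up one segment. The next section accounts for all such choices.

## 3. Constructing Ladders

Section 3.1 determines what can be achieved with ladders that are fixed in advance. Section 3.2 builds ladders from the data.

### 3.1 The exact worst case for fixed ladders

A ladder has *density at most $d$* if every open interval of length one contains at most $d$ of its levels. This covers $\mathcal U_d$ and every ladder with at most $d$ levels. Suppose that, for each $n$, the seller fixes ladders of density at most $d$ before seeing the market. Let $G(d,\kappa,H)$ be the supremum of the ratios $\Pi^*(\mathcal P)/\Pi^*$ that she can guarantee over all markets with dispersion at most $\kappa$. Define
$$
\Phi(t)=\frac{1-e^{-t}}{t}=\int_0^1e^{-ty}\,dy .
$$

**Theorem 1.** *Fix $\kappa>1$ and $H_0>1$. As $d\to\infty$, uniformly over $H\ge H_0$,*
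$$
1-G(d,\kappa,H)=(1+o(1))\left[1-\Phi\!\left(\frac{\ln\kappa\,\ln H}{\ln (dH)}\right)\right].
$$
*The equally spaced ladders $\mathcal U_d$ attain this loss.*

We sketch the main ideas. Discounts start at about $1/d$ and cannot exceed $H$, so they can be multiplied by $\kappa$ about $\log_\kappa(dH)$ times. The seller can therefore divide the price range into that many classes and keep every customer from moving to a lower class. With randomly placed class boundaries, the lower end of a customer's class averages a fraction $\Phi$ of her original payment (Lemma 2).

For the converse, Lemma 3 builds a market in which each segment considers all cheaper products, with sensitivities that grow gradually as the products get cheaper. Whenever a segment buys close to its intended product, the next segment must be left a larger surplus. The possible growth of the surplus is bounded, and this bounds the profit of every price vector on the ladders.

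**Corollary 1.**

*(a) For fixed $\kappa>1$ and $H$, the least number of levels per product with which fixed ladders can be $\varepsilon$-accurate for all markets with dispersion at most $\kappa$ is $\exp\big((1+o(1))\ln\kappa\ln H/(2\varepsilon)\big)$ as $\varepsilon\to0$.*

*(b) For every $d$, $\inf_{H>1}G(d,\kappa,H)\le(\kappa-1)/(\kappa\ln\kappa)$, with equality in the limit $d\to\infty$.*

*(c) For every $d$ and $H$, $\inf_{\kappa>1}G(d,\kappa,H)\le(H-1)/(H\ln H)<1$.*

The constant in part (b) is about $0.72$ for $\kappa=2$ and about $0.21$ for $\kappa=100$.

**Remark 1.** The worst-case markets have large coefficients, and they must. Suppose that $b_{ci}\le\bar b$ for all $c$ and $i$. Rounding every price up to a multiple of $1/d$ retains at least a fraction $e^{-\bar b/d}$ of each purchase probability, so the relative loss is at most $\bar b/d$. For fixed $\kappa$ and $H$, our markets have $\bar b=O(d\ln^5d)$. The slow rate therefore appears as soon as the ladder is coarser than $1/\bar b$ by a polylogarithmic factor.

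### 3.2 Refinement by indifference

By Corollary 1(c), ladders for unrestricted markets must depend on the data. Our rule adds the prices at which some segment is nearly indifferent between a product and an alternative that is already on a ladder.

Fix $\delta\in(0,1/2)$ and let $Q=\lceil\delta^{-1}\ln(2nH/\delta^2)\rceil$. Define $\mu_{cij}=0$ for $j\in N$, and $\mu_{ci0}=\min\{0,V_{ci}(1)\}$. The latter shift handles segments that rarely buy.

**Algorithm 1 (refinement by indifference).** Start with $P_i^0=\{H\}$ for $i\in N$. The outside option has a single dummy level throughout. In round $r\ge1$, form $P_i^r$ by adding to $P_i^{r-1}$ every $p\in[1,H]$ that solves
$$
V_{ci}(p)-V_{cj}(q)=\mu_{cij}+s\delta \tag{1}
$$
for some $c\in M$, $j\in(N\cup\{0\})\setminus\{i\}$, $q\in P_j^{r-1}$, and integer $s$ with $|s|\le Q$.

**Theorem 2.** *For every market, the ladders $\mathcal P^r$ obtained after $r\ge1$ rounds have at most $(4mnQ)^r$ levels each, and*
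$$
\Pi^*(\mathcal P^r)\ge\big(H^{-1/r}-3\delta\big)\Pi^*.
$$
*In particular, for fixed $H$ and $\varepsilon\le1/2$, ladder selection can be solved with $(mn/\varepsilon)^{O(1/\varepsilon)}$ levels in time $(mn/\varepsilon)^{O(1/\varepsilon)}\,\mathrm{poly}(|I|)$.*

The proof again separates products into price classes, but it gives no discounts. Starting from the cheapest class, it raises each price until a comparison with a lower class binds. That comparison is an instance of (1), so the new price is exactly on the ladder and no rounding error is passed upward.

## 4. Limits of Refinement

The ladders of Section 3 are exponentially large in $1/\varepsilon$. One might hope to do better by alternating between solving the discrete problem and revising the ladders. To model such methods, we let an algorithm call a *ladder solver* at unit cost. Given ladders in $[1/2,4]$, the solver returns a price vector on them whose profit in the input market is within $2^{-n}$ of $\Pi^*(\mathcal P)$. The algorithm must be correct for every solver with this property.

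**Theorem 3.** *Let $H=2$.*

*(a) Fix any rational $\kappa>1$. Unless P = NP, no algorithm solves ladder selection for markets with dispersion at most $\kappa$ in time polynomial in $|I|$ and $1/\varepsilon$. This remains true if the algorithm may call a ladder solver.*

*(b) Unless FPT = W[1], no algorithm solves ladder selection for unrestricted markets in time $f(\varepsilon)\,\mathrm{poly}(|I|)$ with $f$ computable. Under the exponential time hypothesis, none does so in time $|I|^{o(1/\sqrt\varepsilon)}$.*

The proof stores the partial sums of a subset-sum solution in the low-order digits of the prices. One chain of products accumulates the selected numbers, and a second chain accumulates their complements. Additional segments force the two chains to make the same selections. If either chain exceeds its target, the mechanism of Example 1 turns the excess into a noticeable loss.

Accurate ladders must therefore list every partial sum of some solution, and a path search recovers a solution from these lists. In part (a), the discrete problem can be solved by dynamic programming for any ladders, so the solver is of no help.

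## 5. Conclusions

Heterogeneous price sensitivities make the passage from continuous to discrete pricing costly. With bounded dispersion, equal spacing is asymptotically the best fixed choice, but its worst-case loss decays only as $1/\ln d$, and adaptive refinement cannot make the reduction fully polynomial unless P = NP. With unrestricted dispersion, refinement by indifference gives a polynomial reduction for each fixed accuracy.

These are worst-case statements. By Remark 1, ordinary grids are adequate whenever their spacing is small relative to every $1/b_{ci}$. We have not determined the exact exponent for data-dependent ladders in unrestricted markets: Theorems 2 and 3 place it between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

---

# Electronic Companion: Proofs

When we compare a customer's choices at two price vectors, we hold her random errors fixed. Ties have probability zero.

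## EC.1 Proof of Proposition 1

Write $b_{ci}=b_i$, and let $\beta_i=b_i/\min_jb_j\in[1,\kappa]$ and $\alpha=\sqrt{\kappa/d}$. We may assume $\alpha<1/3$. Let $x$ attain $\Pi^*$. Choose a discount $u_i\in[\alpha x_i/\beta_i,\ \alpha x_i/\beta_i+1/d]$ so that $x_i-u_i$ is a multiple of $1/d$. Since $0\le u_i\le2\alpha x_i$, this price is on the ladder.

A customer who bought product $i$ still buys some product $j$, and $\beta_ju_j\ge\beta_iu_i$. Hence $\alpha x_j+\kappa/d\ge\alpha x_i$, which gives $x_j\ge x_i-\alpha\ge(1-\alpha)x_i$. She pays at least $(1-2\alpha)(1-\alpha)x_i\ge(1-3\alpha)x_i$. ∎

## EC.2 Nearly Deterministic Segments

Both lower bounds use segments of the following form. The data are reservation prices $\tau_j\ge0$, slopes $\lambda_j\ge1$, a nonempty set $F\subseteq N$ of *favored* products, and a tolerance $\delta\in(0,1/2)$. With $A=\lceil\ln(n/\delta)\rceil$ and $B=2A/\delta$, the segment has parameters
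$$
b_j=B\lambda_j,\qquad a_j=B\lambda_j\tau_j+A\,\mathbf 1\{j\in F\}.
$$
A product that we do not mention in the description of a segment is *ignored*: it has $\tau_j=0$ and $\lambda_j=1$, and is not favored.

At prices $x$, the *score* of product $j$ is $s_j=\lambda_j(\tau_j-x_j)$. Let $s^*=\max\{0,s_1,\dots,s_n\}$, and call $j$ *competitive* if $s_j\ge s^*-\delta$. Let $\bar\tau=\max\{1,\tau_1,\dots,\tau_n\}$, and let $R(x)$ be the profit from the segment.

**Lemma 1.** *For every positive price vector $x$:*

*(a) each competitive product satisfies $x_j\le\tau_j+\delta$;*

*(b) $R(x)\le\max\{x_j\mid j\text{ competitive}\}+2\delta\bar\tau$, where an empty maximum is zero;*

*(c) if $s_j=s^*$ for some $j\in F$, then $R(x)\ge(1-\delta)\min_{j\in F}x_j$.*

**Proof of Lemma 1.** Let $y_j=s^*-s_j\ge\max\{0,-s_j\}$. Then $x_j=\tau_j-s_j/\lambda_j\le\tau_j+y_j$, which proves (a).

The logit denominator is at least $e^{Bs^*}$, so product $j$ contributes at most $(\bar\tau+y_j)e^{A-By_j}$ to $R(x)$. This bound decreases in $y_j$ because $B\bar\tau\ge1$. For $y_j>\delta$, it is at most $2\bar\tau e^{-A}\le2\bar\tau\delta/n$. Summing over the products that are not competitive proves (b).

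In case (c), the denominator is at least $e^{A+Bs^*}$. At most $n$ alternatives lie outside $F$, counting the outside option, and each has attraction at most $e^{Bs^*}$. Their total probability is at most $ne^{-A}\le\delta$. ∎

## EC.3 Proofs of Theorem 1 and Corollary 1

Throughout this section, $\gamma=\ln\kappa$ and $L=\ln H$.

**Lemma 2.** *Let $\theta\in(0,1)$ satisfy $d\theta(\kappa-1)\ge\kappa^2$, and let*
$$
T=\frac{\gamma L}{\ln\big(Hd\theta(\kappa-1)/\kappa^2\big)}.
$$
*Every market with dispersion at most $\kappa$ satisfies $\Pi^*(\mathcal U_d)\ge(1-\theta)\Phi(T)\,\Pi^*$.*

**Proof of Lemma 2.** The assumption on $\theta$ gives $T\le\gamma$. Let $x$ attain $\Pi^*$, and draw $\xi$ uniformly from $[0,1)$. Define the class of product $i$ and the lower end of that class by
$$
\ell(i)=\Big\lfloor\frac{\ln x_i}{T}+\xi\Big\rfloor+1,\qquad f_i=e^{T(\ell(i)-1-\xi)}\le x_i .
$$
The fractional part of $\ln x_i/T+\xi$ is uniform, so $\mathbb E f_i=\Phi(T)x_i$.

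Let $D_\ell=(\kappa^\ell-1)/(d(\kappa-1))$, so that $D_0=0$ and $D_\ell=\kappa D_{\ell-1}+1/d$. Choose $u_i\in[\kappa D_{\ell(i)-1},D_{\ell(i)}]$ so that $x_i-u_i$ is a multiple of $1/d$. We have
$$
\kappa^{\ell(i)}\le\kappa^2x_i^{\gamma/T}\le\kappa^2x_iH^{\gamma/T-1}=x_i\,d\theta(\kappa-1).
$$
Hence $0\le u_i\le\theta x_i$, and $x_i-u_i$ is on the ladder.

If $\ell(j)<\ell(i)$, then $b_{cj}u_j\le\kappa b_{ci}D_{\ell(i)-1}\le b_{ci}u_i$ for every segment $c$. A customer who bought product $i$ therefore buys a product $j$ with $\ell(j)\ge\ell(i)$ after the discounts. She pays at least $(1-\theta)x_j\ge(1-\theta)f_i$. Averaging over customers and over $\xi$ proves the lemma. ∎

**Lemma 3.** *Let $n\ge4L$ be an integer, and define*
$$
\sigma=\frac Ln,\qquad g=\frac{\sigma}{4d},\qquad T=\frac{\gamma L}{\ln(e\kappa H/g)}.
$$
*For any ladders $\mathcal P=(P_1,\dots,P_n)$ of density at most $d$, there is a market with $n$ segments and dispersion at most $\kappa$ such that $\Pi^*(\mathcal P)\le(\Phi(T)+6\sigma)\,\Pi^*$.*

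**Proof of Lemma 3.** We first construct the market. The interval $(e^{(i-1)\sigma},e^{i\sigma})$ contains an open interval of length $\sigma\le1/4$, which holds at most $d$ levels of $P_i$. It therefore contains a point $t_i$ at distance at least $\sigma/(2(d+1))\ge g$ from $P_i$. Define
$$
W=\int_0^T(e^{-z}-e^{-T})\,dz=T\big(\Phi(T)-e^{-T}\big),\qquad
\beta(y)=\frac\gamma W\int_0^y(e^{-z}-e^{-T})^+\,dz\in[0,\gamma].
$$
Segment $c\in\{1,\dots,n\}$ is built as in Section EC.2, with tolerance $\delta=g/(2n)$ and $F=\{c\}$. For $j\le c$, it has $\tau_j=t_j$ and $\lambda_j=e^{\beta((c-j)\sigma)}\in[1,\kappa]$. It ignores the products $j>c$. Its share is proportional to $1/t_c$. By Lemma 1(c), the vector $t\in[1,H]^n$ satisfies
$$
R_c(t)\ge(1-\delta)t_c\quad\text{for all }c. \tag{2}
$$

Now take any $x$ on the ladders and put $u_j=t_j-x_j$. Then $|u_j|\ge g$ and $u_j\le H$. Let $c_0$ be the smallest index with $u_{c_0}>0$, or $n+1$ if there is none. For $c<c_0$, no product $j\le c$ is competitive, so Lemma 1 gives $R_c(x)\le3\delta t_c$.

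For $c\ge c_0$, the largest score of segment $c$ is
$$
s_c^*=\max_{j\le c}\,e^{\beta((c-j)\sigma)}u_j\ge g.
$$
Every competitive product has score at least $(1-\frac1{2n})s_c^*\ge e^{-1/n}s_c^*>0$. In particular, it has $j\le c$ and $x_j<t_j$. Let $c-\Delta_c$ be the largest index of a competitive product. Lemma 1(b) gives
$$
\frac{R_c(x)}{t_c}\le\frac{t_{c-\Delta_c}}{t_c}+2\delta\le e^{2\sigma}e^{-(\Delta_c+1)\sigma}+2\delta. \tag{3}
$$

We next bound the sum of these terms when $c_0\le n$. Define $s_{n+1}^*=\max_{j\le n}e^{\beta((n+1-j)\sigma)}u_j\le\kappa H$. Product $c-\Delta_c$ also appears in the maximum that defines $s_{c+1}^*$. Hence
$$
\ln\frac{s_{c+1}^*}{s_c^*}\ \ge\ \beta\big((\Delta_c+1)\sigma\big)-\beta(\Delta_c\sigma)-\frac1n\ \ge\ \frac{\gamma\sigma}W\big(e^{-(\Delta_c+1)\sigma}-e^{-T}\big)-\frac1n,
$$
where the second inequality holds because the integrand in $\beta$ is nonincreasing. Summing over $c=c_0,\dots,n$ yields
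$$
\sum_{c=c_0}^n\big(e^{-(\Delta_c+1)\sigma}-e^{-T}\big)\le\frac W{\gamma\sigma}\ln\frac{e\kappa H}g=\frac{nW}T=n\big(\Phi(T)-e^{-T}\big).
$$
Thus $\sum_{c=c_0}^ne^{-(\Delta_c+1)\sigma}\le n\Phi(T)$, which is also true when $c_0=n+1$.

Combining this bound with (2), (3), and the choice of shares, we obtain
$$
\frac{\Pi(x)}{\Pi^*}\le\frac{e^{2\sigma}\Phi(T)+3\delta}{1-\delta}\le(1+\sigma)\big(e^{2\sigma}\Phi(T)+\sigma\big)\le\Phi(T)+6\sigma.
$$
The last two inequalities use $\delta\le\sigma/8$, $\sigma\le1/4$, and $\Phi(T)\le1$. ∎

**Proof of Theorem 1.** Let $T_0=\gamma L/\ln(dH)$. For large $d$, apply Lemma 2 with $\theta=1/\ln^2d$ and Lemma 3 with $n=\lceil L\ln^2d\rceil$. Since $L\ge\ln H_0$, we have $\sigma=\Theta(1/\ln^2d)$. In both lemmas,
$$
T=\frac{\gamma L}{\ln(dH)+O(\ln\ln d)}=(1+o(1))T_0,
$$
uniformly in $H$. Moreover, $T_0\ge\gamma\ln H_0/\ln(dH_0)$, so $\theta$ and $\sigma$ are $o(T_0)$. Since $|\Phi'|\le1/2$, both lemmas give the ratio $\Phi(T_0)+o(T_0)$. Finally, $1-\Phi$ is concave and $T_0\le\gamma$, so $1-\Phi(T_0)\ge T_0(1-\Phi(\gamma))/\gamma$. The error is therefore $o(1-\Phi(T_0))$. ∎

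For fixed $\kappa$ and $H$, these parameters give $1/\delta=O(d\ln^4d)$ and $B=O(d\ln^5d)$, as claimed in Remark 1.

**Proof of Corollary 1.** For (a), $1-\Phi(t)=t/2+O(t^2)$, so the loss in Theorem 1 is $(1+o(1))\gamma L/(2\ln d)$. The claim follows because $\mathcal U_d$ has at most $dH$ levels, and a ladder with $d$ levels has density at most $d$.

For (b), fix $\sigma\le1/4$ in Lemma 3 and let $n\to\infty$ with $L=n\sigma$. Then $T\to\gamma$, and letting $\sigma\to0$ gives the upper bound $\Phi(\gamma)=(\kappa-1)/(\kappa\ln\kappa)$. For large $d$, Lemma 2 with $\theta=\kappa^2/(d(\kappa-1))$ gives the lower bound $(1-\theta)\Phi(\gamma)$ for every $H$.

For (c), fix $n$ in Lemma 3 and let $\kappa\to\infty$, so that $T\to L$. Then let $n\to\infty$. ∎

## EC.4 Proof of Theorem 2

Equation (1) has one solution $p$ for each choice of $(c,j,q,s)$. Each round therefore multiplies the largest ladder size by at most $1+mn(2Q+1)\le4mnQ$.

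Let $x$ attain $\Pi^*$. Put $f_\ell=H^{(\ell-1)/r}$ for $\ell\ge1$ and $f_0=0$. Assign each product a class $\ell(i)\in\{1,\dots,r\}$ with $f_{\ell(i)}\le x_i\le f_{\ell(i)+1}$. The outside option has class $0$.

**Lemma 4.** *There is a vector $x'\ge x$ on the ladders $\mathcal P^r$ such that, whenever $c\in M$, $\ell(j)<\ell(i)$, and $s$ is an integer with $|s|\le Q$,*
$$
V_{ci}(x_i)-V_{cj}(x_j)\ge\mu_{cij}+s\delta\quad\Longrightarrow\quad V_{ci}(x_i')-V_{cj}(x_j')\ge\mu_{cij}+s\delta. \tag{4}
$$

**Proof of Lemma 4.** We treat the classes in increasing order and maintain $x_j'\ge x_j$ and $x_j'\in P_j^{\ell(j)}$. Once the lower classes are fixed, the conclusions required by (4) are finitely many upper bounds on $x_i'$. The value $x_i$ satisfies them, because $V_{cj}(x_j')\le V_{cj}(x_j)$. Let $x_i'$ be the largest value in $[x_i,H]$ that satisfies them. Either $x_i'=H$, or one bound is tight and $x_i'$ solves (1) with $q=x_j'\in P_j^{\ell(i)-1}$. In both cases, $x_i'\in P_i^{\ell(i)}$. ∎

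Let $q_c$ be the probability that segment $c$ makes a purchase when all prices equal one. This is its largest purchase probability on $[1,H]^n$, and $\sum_c\omega_cq_c\le\Pi^*$. Let $p_{c\ell}$ and $p'_{c\ell}$ be the probabilities that it buys a product of class at least $\ell$ at $x$ and at $x'$, respectively.

**Lemma 5.** *For every $c\in M$ and $\ell\ge1$, $p'_{c\ell}\ge(1-2\delta)p_{c\ell}-\delta q_c/H$.*

**Proof of Lemma 5.** We may assume $p_{c\ell}>\delta q_c/H$. Let $v_j$ and $v_j'$ be the attraction values $e^{V_{cj}}$ at $x$ and $x'$, with $v_0=v_0'=1$. Define
$$
S=\sum_{\ell(i)\ge\ell}v_i,\qquad C=\{i\mid \ell(i)\ge\ell,\ v_i\ge\delta S/n\}.
$$
Then $\sum_{i\in C}v_i\ge(1-\delta)S$, and $\pi_{ci}(x)\ge\delta^2q_c/(nH)$ for $i\in C$.

Fix $i\in C$ and $j$ with $\ell(j)<\ell$. If $j\in N$, then $v_i/v_j=\pi_{ci}(x)/\pi_{cj}(x)\ge\delta^2/(nH)$. If $j=0$, we use $v_i\ge\pi_{ci}(x)$ and $q_c\ge e^{\mu_{ci0}}/2$. In both cases,
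$$
\ln(v_i/v_j)\ge\mu_{cij}-Q\delta .
$$
Let $s\in[-Q,Q]$ be the largest integer for which the premise of (4) holds. If $s<Q$, then (4) gives $v_i'/v_j'\ge e^{-\delta}v_i/v_j$. If $s=Q$, then $\mu_{cij}=0$, because $\mu_{ci0}<0$ would imply $\ln v_i\le V_{ci}(1)=\mu_{ci0}$. In that case, (4) gives $v_i'/v_j'\ge e^{Q\delta}\ge n/\delta$. Summing over $i\in C$, we obtain
$$
\frac{\sum_{\ell(i)\ge\ell}v_i'}{v_j'}\ge\min\Big\{\frac{(1-\delta)e^{-\delta}S}{v_j},\ \frac n\delta\Big\}.
$$
At most $n$ alternatives have class below $\ell$. Taking reciprocals and summing over them yields
$$
\frac1{p'_{c\ell}}\le1+\delta+\frac{e^\delta}{1-\delta}\sum_{\ell(j)<\ell}\frac{v_j}S\le\frac{e^\delta}{1-\delta}\cdot\frac1{p_{c\ell}} .
$$
The lemma follows from $(1-\delta)e^{-\delta}\ge1-2\delta$. ∎

**Proof of Theorem 2.** We have $x_i'\ge f_{\ell(i)}\ge H^{-1/r}x_i$ and $f_r\le H$. By Lemma 5,
$$
R_c(x')\ge\sum_{\ell=1}^r(f_\ell-f_{\ell-1})p'_{c\ell}\ge(1-2\delta)\sum_{i\in N}f_{\ell(i)}\pi_{ci}(x)-\delta q_c\ge(1-2\delta)H^{-1/r}R_c(x)-\delta q_c .
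$$
Weighting by $\omega_c$ gives $\Pi(x')\ge(H^{-1/r}-3\delta)\Pi^*$.

For the last statement, take $\delta=\varepsilon/6$ and $r=\lceil2\ln H/\varepsilon\rceil$. Each level results from at most $r$ rational affine maps, so its encoding length is polynomial in $r$ and the input size. ∎

## EC.5 Proof of Theorem 3

We reduce from the following form of $k$-SUM. The input is a target $K\ge1$ and integers $w_{i\alpha}\in\{0,\dots,K\}$ for $i\in\{1,\dots,k\}$ and $\alpha\in\{1,\dots,\nu\}$. A *solution* is a selection $(\alpha_1,\dots,\alpha_k)$ with $\sum_iw_{i\alpha_i}=K$. We denote the partial sums of a selection by $S_i=\sum_{h\le i}w_{h\alpha_h}$.

For $\nu=2$, this problem contains Subset Sum and is NP-hard (Karp 1972). For general $\nu$, it is W[1]-hard with parameter $k$ (Downey and Fellows 1995). Under the exponential time hypothesis, it cannot be solved in time $(\text{input size})^{o(k)}$ (Pătraşcu and Williams 2010). The last two results are usually stated for choosing $k$ numbers from one list, and color coding (Alon et al. 1995) transfers them to separate lists.

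### The market

Given $\kappa>1$, let $p$ be the least positive integer with $\kappa^p\ge300(k+p)kK$. Set
$$
J=k+p,\qquad\zeta=\frac1{2J},\qquad\eta=\frac\zeta{300JkK},\qquad\delta=\frac\eta{8J},\qquad\varepsilon=\frac1{120J^2}.
$$
Then $\kappa^p\eta\ge\zeta$.

The products are arranged in $J$ stages, and stage $i$ has nominal price $t_i=1+i\zeta\le3/2$. Stage $i\le k$ contains products $X_{i\alpha}$ and $Y_{i\alpha}$ for $\alpha\le\nu$. Stage $k+j$ contains one product $E_j$. One further product $Z$ belongs to no stage. For a product in a stage, let $u(\cdot)$ be its nominal price minus its actual price. Define
$$
\xi_i=\max_\alpha u(X_{i\alpha}),\qquad\psi_i=\max_\alpha u(Y_{i\alpha}),\qquad\xi_0=\psi_0=0 .
$$

All segments are built as in Section EC.2, with tolerance $\delta$. There are $2k+p+1$ *chain segments*, each of weight one. The table lists their scores, which determine their reservation prices and slopes. The index $\alpha$ ranges over $\{1,\dots,\nu\}$ within each segment, and the segments of stage 1 have no products in the last column.

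| Stage of the segment | Scores of favored products | Scores of other products that are not ignored |
|---|---|---|
| $i\le k$ | $u(X_{i\alpha})-\eta w_{i\alpha}$ | $u(X_{i-1,\alpha})$ |
| $i\le k$ | $u(Y_{i\alpha})-\eta(K-w_{i\alpha})$ | $u(Y_{i-1,\alpha})$ |
| $k+1$ | $u(E_1)$ | $\kappa\,(u(X_{k\alpha})-\eta K)$ |
| $k+1$ | $u(E_1)$ | $\kappa\,(u(Y_{k\alpha})-\eta(k-1)K)$ |
| $k+j$, for $2\le j\le p$ | $u(E_j)$ | $\kappa\,u(E_{j-1})$ |

Next, let $h=\lceil\log_2(\nu+1)\rceil$ and identify the indices $\alpha$ with distinct nonzero vectors in $\mathbb F_2^h$. For each $i\le k$ and $z\in\mathbb F_2^h$, add a *checking segment* of weight $\zeta2^{-h}$. It favors $Z$ and all $X_{i\alpha}$ and $Y_{i\alpha}$ with $\langle\alpha,z\rangle=1$, each with reservation price 2 and slope one. It ignores all other products. Any one index $\alpha$ is favored by half of the checking segments of its stage. For two distinct indices, three quarters of these segments favor at least one.

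The market has dispersion at most $\kappa$. We leave the weights unnormalized, and their total is $\bar\omega\le3J$. Define the benchmark
$$
\bar\Pi=\sum_{\text{chain segments }c}t_{\mathrm{stage}(c)}+\sum_{i=1}^k\zeta\,\frac{2+t_i}2 .
$$

**Lemma 6.** *If the $k$-SUM instance has a solution, then $\Pi^*\ge\bar\Pi-\zeta/100-2\bar\omega\delta$.*

**Proof of Lemma 6.** Set $u(X_{i\alpha_i})=\eta S_i$, $u(Y_{i\alpha_i})=\eta(iK-S_i)$, and $u(E_j)=0$. Price all other products at 2. These discounts lie in $[0,\eta kK]$, so all prices lie in $[1,2]$.

In every segment, a favored product attains the largest score $s^*$. The cheapest favored product costs at least $t_i-\eta kK$ for the chain segments of stage $i$ and for half of its checking segments. It costs 2 for the other half. Lemma 1(c) gives a profit of at least $\bar\Pi-\bar\omega(\eta kK+2\delta)$, and $\bar\omega\eta kK\le\zeta/100$. ∎

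**Lemma 7.** *If a positive price vector has profit greater than $\bar\Pi-\zeta/8+6\bar\omega\delta$, then the $k$-SUM instance has a solution with $|\xi_i/\eta-S_i|\le1/4$ for all $i\le k$.*

**Proof of Lemma 7.** Subtract $6\delta$ from the profit of every segment, and call the result its *adjusted profit*. By assumption, the weighted total of adjusted profits exceeds $\bar\Pi-\zeta/8$. Call a chain segment *served* if one of its favored products is competitive. Since $\bar\tau\le2$, Lemma 1 gives the following bounds.

- A chain segment of stage $i$ has adjusted profit at most $t_i$, and at most $t_i-\zeta$ if it is not served. For a segment of stage $J$, the adjusted profit is also at most $t_J-\min\{u(E_p),\zeta\}$.
- A checking segment has adjusted profit at most 2.
- A product that is favored and competitive for a chain segment of stage $i\le k$ costs at most $t_i+\delta$. For any checking segment that favors it, all competitive products cost at most $t_i+2\delta$. The adjusted profit of that segment is therefore at most $t_i$.

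Compare the segments of a stage $i\le k$ with their part of $\bar\Pi$. If neither chain segment is served, they fall short by at least $2\zeta-\zeta(2-t_i)/2\ge\zeta$. If exactly one is served, they fall short by at least $\zeta$. If both are served, through $X_{i\alpha}$ and $Y_{i\alpha'}$, the shortfall is nonnegative. If in addition $\alpha\ne\alpha'$, it is at least $\zeta(2-t_i)/4\ge\zeta/8$. Each segment of a later stage also has a nonnegative shortfall.

The total shortfall is less than $\zeta/8$. Hence all chain segments are served, the two chain segments of each stage $i\le k$ are served through a common index $\alpha_i$, and $u(E_p)<\zeta/8$. By the definition of a competitive product,
$$
\xi_i\ge\xi_{i-1}+\eta w_{i\alpha_i}-\delta,\qquad\psi_i\ge\psi_{i-1}+\eta(K-w_{i\alpha_i})-\delta. \tag{5}
$$

Let $D=\max\{\xi_k-\eta K,\ \psi_k-\eta(k-1)K\}$. In the same way, $u(E_1)\ge\kappa D-\delta$ and $u(E_j)\ge\kappa u(E_{j-1})-\delta$. Induction gives $u(E_p)\ge\kappa^p(D-p\delta)$. Since $\kappa^p\eta\ge\zeta$, we conclude that
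$$
D\le\eta/8+p\delta. \tag{6}
$$

Summing each inequality in (5), and using (6) and $J\delta=\eta/8$, we obtain $S_k\le K+1/4$ and $kK-S_k\le(k-1)K+1/4$. Thus $S_k=K$, and the selection is a solution. Finally, (5) and (6) give
$$
\eta S_i-i\delta\le\xi_i\le\xi_k-\eta(K-S_i)+(k-i)\delta\le\eta S_i+\eta/4 .
$$
Since $i\delta\le\eta/8$, the lemma follows. ∎

**Proof of Theorem 3.** Suppose we are given $\varepsilon$-accurate ladders for this market. Let $\Sigma_0=\{0\}$. For $1\le i\le k$, let $\Sigma_i$ contain an integer nearest to $(t_i-q)/\eta$ for each level $q$ of each product $X_{i\alpha}$. We search for a sequence that starts at $0$, ends at $K$, has its $i$th term in $\Sigma_i$, and has its $i$th increment in $\{w_{i1},\dots,w_{i\nu}\}$. This is a path problem in a layered graph, and takes time polynomial in the size of the input and the ladders. Any such sequence yields a solution.

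Conversely, suppose that a solution exists. Since $\Pi^*\le2\bar\omega\le6J$, we have $\varepsilon\Pi^*\le\zeta/10$. By Lemma 6, some vector on the ladders has profit at least
$$
\bar\Pi-\frac\zeta{100}-2\bar\omega\delta-\frac\zeta{10}>\bar\Pi-\frac\zeta8+6\bar\omega\delta,
$$
where we used $8\bar\omega\delta\le3\eta\le\zeta/100$. By Lemma 7, there is a solution with $S_i\in\Sigma_i$ for all $i$, and the search succeeds. Thus $\varepsilon$-accurate ladders decide the instance.

For part (b), take $\kappa=300(k+1)kK$. Then $p=1$ and $\varepsilon=1/(120(k+1)^2)$, and the market has size polynomial in that of the instance. The two running times in part (b) would give, respectively, a fixed-parameter algorithm for $k$-SUM and an algorithm with exponent $o(k)$.

For part (a), take $\nu=2$ and the given $\kappa$. Then $p=O(\ln(2kK))$, so both $|I|$ and $1/\varepsilon$ are polynomial in the size of the instance. An algorithm as in part (a) would therefore solve Subset Sum in polynomial time.

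It remains to implement a ladder solver for these markets in polynomial time. Normalize the weights. We have $n\le4J$ and $B\ge2/\delta\ge16n$. At prices in $[1/2,4]$, an ignored product has attraction at most $e^{-8n}$. Deleting the ignored products from a segment therefore changes its profit by at most $4ne^{-8n}$.

After this deletion, the profit of each segment depends only on the price of $Z$ and the prices in two consecutive stages. Each stage has at most four products. If the ladders have at most $d$ levels, we enumerate the price of $Z$ and run a dynamic program over the stages, with at most $d^4$ states per stage. Evaluating each segment profit to within $2^{-n-3}$ takes polynomial time. The resulting price vector is within $8ne^{-8n}+2^{-n-2}\le2^{-n}$ of $\Pi^*(\mathcal P)$. Every call to the solver can thus be simulated in polynomial time. ∎
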